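\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\GL}{\mathrm{GL}}

\title{A Short Proof of Universal Approximation\\ for Nonlinear Group Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent symmetry discovery models a nonlinear group action by an encoder, a linear representation and a decoder. The main theorem of Yang, Dehmamy, Walters and Yu asserts that this model approximates every smooth free action of a compact Lie group on a compact data manifold with simply connected orbit space. We prove the theorem in a few lines. The encoder appends an identity matrix to its input, the group multiplies that matrix, and the decoder approximates the action itself. The only result needed is the classical universal approximation theorem. The representation is explicit and independent of the accuracy, and the proof covers every continuous action of a matrix group on a compact data set, uniformly on compact subsets of the group. We also show that the global section used in the original proof need not exist, and we supply the equivariant latent map which that proof was meant to construct.
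\end{abstract}

\section{Introduction}

A simple group can act on observed data in a complicated way. To learn such an action $\pi'$, the LaLiGAN model of \citet{yang} writes it as
\begin{equation}\label{eq:model}
\pi'(g,\cdot)\approx\psi\circ\pi(g)\circ\phi,
\end{equation}
with neural networks $\phi,\psi$ and a linear representation $\pi$. Their Theorem 4.1 guarantees that this form is expressive enough, and later work builds on the guarantee \citep{li}.

We know of two earlier routes to the theorem. Both begin by embedding the data manifold equivariantly in the latent space. The original argument does so through the quotient manifold theorem, a global section of the orbit map, and a Whitney embedding of the orbit space. However, the hypotheses do not provide such a section (Section~\ref{sec:hopf}). The other route quotes the equivariant embedding theorem of \citet{mostow} and \citet{palais}. This is correct, but it leaves the work to a substantial theorem on transformation groups.

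Our observation is that \eqref{eq:model} requires no equivariant embedding. It is enough that the decoder can read both $g$ and $v$ from the vector $\pi(g)\phi(v)$. Since $g$ is a matrix, a linear map can record it:
\[
v\ \xrightarrow{\ \text{encode}\ }\ (I,v)\ \xrightarrow{\ \text{multiply by }g\ }\ (g,v)\ \xrightarrow{\ \text{decode}\ }\ \pi'(g,v).
\]

The contributions of this paper are as follows:
\begin{itemize}
\item We prove the full approximation theorem without orbit spaces, sections, embedding theorems or averaging over the group (Theorem~\ref{thm:main}). The whole proof is in Section~\ref{sec:main}.
\item The same proof removes smoothness, freeness, properness, simple connectivity and compactness of the group. \citet{yang} list such an extension as future work.
\item As complements, we show that finitely many copies of our latent space admit an equivariant encoding map for a free action of a compact group, and that one copy may not (Propositions~\ref{prop:equiv} and~\ref{prop:hopf}). The main proof uses neither fact.
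\end{itemize}

\section{Related Works}

\paragraph{Equivariant embeddings.}
\citet{mostow} and \citet{palais} showed that a compact manifold with a smooth action of a compact Lie group embeds equivariantly in a finite-dimensional representation. \citet{gleason} constructed local sections for free actions of such groups. In machine learning, \citet{winter} encode a sample as a group element together with an invariant code. \citet{dym} show that the group element often cannot be chosen continuously, and use weighted frames instead. Our main proof avoids this choice by assigning the identity to every sample. Proposition~\ref{prop:equiv} belongs to the classical theory: its proof combines Gleason's averaging argument with the usual gluing by weights, and we claim no novelty for it.

\paragraph{Enlarging the state space.}
Extra coordinates make neural ODEs universal for homeomorphisms \citep{zhang}. The closest construction to ours is that of \citet{bizzi}, who append a clock to an ODE in order to conjugate its flow to an affine flow. Our matrix coordinate plays the role of that clock for a general matrix group. \citet[Theorem 4]{ks} lift a flow to a Euclidean covering space, so that the decoder intertwines the dynamics and the encoder is only a local right inverse. We divide the roles in the same way, using the standard fact that a $G$-space $\M$ is an equivariant image of $G\times\M$. The representation we use, left multiplication on matrices plus a trivial summand, is taken from \citet{yang}. What we add is the choice of encoder and decoder that makes their theorem immediate.

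\section{Group Actions and Neural Networks}\label{sec:setup}

Let $G\le\GL(k;\R)$ be a matrix group, with the topology inherited from $\R^{k\times k}$. Let $\M$ be a compact subset of $V=\R^n$ and let $\pi':G\times\M\to\M$ be a continuous action. We abbreviate $\pi'(g,v)$ to $g\cdot v$.

Fix a continuous activation $\sigma:\R\to\R$ that is not a polynomial. A \emph{network} is a map $x\mapsto W_2\,\sigma(W_1x+b_1)+b_2$, with $\sigma$ applied entrywise. Thus all our networks have one hidden layer of arbitrary width. The proof in \citet{yang} takes $\sigma$ to be the ReLU, $\sigma(x)=\max(x,0)$.

\paragraph{Universal approximation theorem (UAT; \citealp{leshno}).}
\emph{For every compact $C\subset\R^a$, continuous $f:C\to\R^b$ and $\epsilon>0$, some network $h$ satisfies $\max_{x\in C}\|h(x)-f(x)\|<\epsilon$.} The theorem is often stated for $f$ defined on all of $\R^a$, which is equivalent by Tietze extension.

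\paragraph{The statement to be proved.}
Theorem 4.1 of \citet{yang} further assumes that $G$ is a compact Lie group, that the action is smooth, free and proper, and that $\M/G$ is simply connected. Its conclusion is that \eqref{eq:model} holds to any accuracy, for $v\in\M$ and $g$ in a bounded subset of $G$, with networks that do not depend on $g$. As in their proof, the latent dimension may be chosen freely. We prove the conclusion in the uniform norm, with $\pi$ fixed before the accuracy is specified.

\section{Approximating Nonlinear Group Actions}

\subsection{Storing the Group Element in the Latent Space}\label{sec:main}

Define the latent space and a linear representation of $G$ on it by
\begin{equation}\label{eq:rep}
Z=\R^{k\times k}\oplus\R^n,\qquad \pi(g)(A,w)=(gA,w).
\end{equation}

\begin{theorem}[Universal Approximation of Continuous Actions]\label{thm:main}
Let $G\le\GL(k;\R)$ act continuously on a compact set $\M\subset V$. For every compact $K\subseteq G$ and every $\epsilon>0$, there are networks $\phi:V\to Z$ and $\psi:Z\to V$ such that
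\begin{equation}\label{eq:goal}
\max_{g\in K,\ v\in\M}\ \big\|\psi\big(\pi(g)\phi(v)\big)-\pi'(g,v)\big\|<\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
The set $K\times\M$ is a compact subset of $Z$, and $\pi'$ is a continuous function on it. By the UAT, there is a network $\psi:Z\to V$ with
\begin{equation}\label{eq:dec}
\max_{g\in K,\ v\in\M}\ \|\psi(g,v)-\pi'(g,v)\|<\epsilon .
\end{equation}
For a network $\eta:V\to V$, the map $\phi(v)=(I_k,\eta(v))$ is a network, with $I_k$ in its output bias, and
\[
\psi\big(\pi(g)\phi(v)\big)=\psi(g,\eta(v)).
\]
For the ReLU, take $\eta(v)=\sigma(v)-\sigma(-v)=v$. Then \eqref{eq:goal} is exactly \eqref{eq:dec}.

For any other activation, use the UAT to take $\eta$ uniformly close to the identity on $\M$. Since $\psi$ is uniformly continuous on bounded sets, the strict inequality \eqref{eq:dec} persists with $\psi(g,\eta(v))$ in place of $\psi(g,v)$ once $\eta$ is close enough.
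\end{proof}

When $G$ is compact, the choice $K=G$ handles all subsets of the group at once. This proves Theorem 4.1 of \citet{yang}.

\paragraph{The latent space.}
In stacked coordinates, $\pi(g)=(I_k\otimes g)\oplus I_n$. This is the representation of the original proof, whose unspecified number $p$ of trivial coordinates is here $n$. It is faithful, so it can also be viewed as the standard representation of the copy $\pi(G)$ of $G$, which is the convention of the LaLiGAN generator. If $n$ is large, any continuous injection $t:\M\to\R^p$ gives latent dimension $k^2+p$ by the same proof: let $\eta$ approximate $t$, and let $\psi$ approximate the continuous map $(g,t(v))\mapsto g\cdot v$.

\subsection{Making the Encoder Equivariant}

The networks above approximate the maps $\alpha(v)=(I_k,v)$ on $\M$ and $\beta(g,v)=g\cdot v$ on $G\times\M$. These satisfy
\[
\beta\circ\alpha=\mathrm{id}_\M,\qquad \beta\circ\pi(g)=\pi'(g,\cdot)\circ\beta .
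\]
Hence they form an autoencoder, and $\beta\circ\pi(g)\circ\alpha$ is exactly the given action. The set $\alpha(\M)$ need not be invariant under $\pi$. Invariance is not part of the approximation theorem, but the training objective of \citet{yang} encourages it, on the basis of their Proposition 4.2. It can be obtained under their hypotheses by letting $\pi_N=\pi\oplus\dots\oplus\pi$ act on $Z^N$.

\begin{proposition}\label{prop:equiv}
Let a compact Lie group $G\le\GL(k;\R)$ act continuously and freely on a compact set $\M\subset V$. For some $N$ there is a continuous injection $\tilde\alpha:\M\to Z^N$ with $\tilde\alpha(g\cdot v)=\pi_N(g)\tilde\alpha(v)$. Moreover, for every $\epsilon>0$ there are networks $\phi$ and $\psi$, within $\epsilon$ of $\tilde\alpha$ on $\M$ and of $\tilde\alpha^{-1}$ on $\tilde\alpha(\M)$ respectively, that satisfy \eqref{eq:goal} with $K=G$ and with $\pi_N$ in place of $\pi$.
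\end{proposition}

\noindent\textbf{Proof Sketch.} Near each orbit there is an equivariant map $\gamma$ into $G$. There we replace the code $(I_k,v)$ by $(\gamma(v),\gamma(v)^{-1}\cdot v)$, which is equivariant and which $\beta$ still decodes to $v$. We multiply these local codes by invariant cutoffs and concatenate finitely many of them. Appendix~\ref{app:equiv} gives the complete proof.

\section{Latent Obstructions for the Hopf Action}\label{sec:hopf}

One example explains both the gap in the original argument and the form of our encoder. Identify $G=\mathrm{SO}(2)$ with the unit complex numbers, and let it act by scalar multiplication on the unit sphere $\M=S^5\subset\mathbb C^3=\R^6$. The action is smooth, free and proper, and $\M/G=\mathbb{CP}^2$ is simply connected. All hypotheses of \citet{yang} therefore hold, with $k=2$.

\begin{proposition}\label{prop:hopf}
For this action:
\begin{enumerate}
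\item[(a)] The orbit map $\M\to\M/G$ has no continuous section.
\item[(b)] For no $p$ is there a continuous injection $\M\to\R^{2\times2}\oplus\R^p$ that is equivariant for the representation $(A,w)\mapsto(gA,w)$.
\item[(c)] With a latent space of dimension at most $5$, all networks $\phi,\psi$ satisfy $\max_{v\in\M}\|\psi(\phi(v))-v\|\ge1$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:hopf}. Part (a) shows that the section in Appendix C.1 of \citet{yang} need not exist. It is built there by unique path lifting, but the orbit map is not a covering when $\dim G>0$. Part (b) shows that no other construction yields an equivariant embedding in their representation. One must either drop equivariance of the encoder, as in Theorem~\ref{thm:main}, or change the representation, as in Proposition~\ref{prop:equiv}. Part (c) confirms that the latent dimension must be allowed to exceed the size $k$ of the given matrices, as it does in their proof.

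\section{Discussion}

The approximation theorem for nonlinear group actions follows by applying the classical UAT to the action map. The latent representation only has to carry the group element to the decoder, so the geometry of the orbits plays no part.

The proof also clarifies the scope of the theorem. It never uses the action axioms, so the ability to fit \eqref{eq:model} does not by itself imply that the encoded data are symmetric. Symmetry of the encoded data is a separate requirement, which has topological obstructions (Proposition~\ref{prop:hopf}) and can be met for free actions of compact groups (Proposition~\ref{prop:equiv}). Like the original theorem, our results concern existence. They give no bound on network width and no guarantee about training.

\begin{thebibliography}{99}

\bibitem[Bizzi et~al.(2024)]{bizzi}
A.~Bizzi, L.~Nissenbaum and J.~M. Pereira.
Neural conjugate flows: Physics-informed architectures with flow structure.
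arXiv:2411.08326, 2024.

\bibitem[Dym et~al.(2024)]{dym}
N.~Dym, H.~Lawrence and J.~W. Siegel.
Equivariant frames and the impossibility of continuous canonicalization.
In \emph{ICML}, 2024. arXiv:2402.16077.

\bibitem[Gleason(1950)]{gleason}
A.~M. Gleason.
Spaces with a compact Lie group of transformations.
\emph{Proc. Amer. Math. Soc.}, 1:35--43, 1950.

\bibitem[Guillemin and Pollack(1974)]{gp}
V.~Guillemin and A.~Pollack.
\emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem[Hatcher(2002)]{hatcher}
A.~Hatcher.
\emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem[Kvalheim and Sontag(2025)]{ks}
M.~D. Kvalheim and E.~D. Sontag.
Autoencoding dynamics: Topological limitations and capabilities.
arXiv:2511.04807, 2025.

\bibitem[Leshno et~al.(1993)]{leshno}
M.~Leshno, V.~Ya. Lin, A.~Pinkus and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
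\emph{Neural Networks}, 6:861--867, 1993.

\bibitem[Li et~al.(2025)]{li}
H.~Li, C.~Xiao, M.~Guo and Y.~Weng.
Latent mixture of symmetries for sample-efficient dynamic learning.
arXiv:2510.03578, 2025.

\bibitem[Mostow(1957)]{mostow}
G.~D. Mostow.
Equivariant embeddings in Euclidean space.
\emph{Ann. of Math.}, 65:432--446, 1957.

\bibitem[Palais(1957)]{palais}
R.~S. Palais.
Imbedding of compact, differentiable transformation groups in orthogonal representations.
\emph{J. Math. Mech.}, 6:673--678, 1957.

\bibitem[Winter et~al.(2022)]{winter}
R.~Winter, M.~Bertolini, T.~Le, F.~No\'e and D.-A. Clevert.
Unsupervised learning of group invariant and equivariant representations.
In \emph{NeurIPS}, 2022. arXiv:2202.07559.

\bibitem[Yang et~al.(2024)]{yang}
J.~Yang, N.~Dehmamy, R.~Walters and R.~Yu.
Latent space symmetry discovery.
In \emph{ICML}, 2024. arXiv:2310.00105.

\bibitem[Zhang et~al.(2020)]{zhang}
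H.~Zhang, X.~Gao, J.~Unterman and T.~Arodz.
Approximation capabilities of neural ODEs and invertible residual networks.
In \emph{ICML}, 2020. arXiv:1907.12998.

\end{thebibliography}

\appendix

\section{Proofs of the Complementary Results}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{The Equivariant Encoder}\label{app:equiv}

We use the Haar probability measure $dh$ on $G$, the Tietze extension theorem, and the tubular neighborhood theorem in the following form \citep[Chapter 2, \S3]{gp}. If $Y$ is a compact smooth submanifold without boundary of a Euclidean space, then for some $\delta>0$ every point at distance less than $\delta$ from $Y$ has a unique nearest point in $Y$, which depends on it continuously.

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
By averaging, give $\R^{k\times k}$ an inner product invariant under left multiplication by $G$. Let $r$ be the nearest-point map onto $G$, defined at distance less than $\delta$ from $G$. Uniqueness of the nearest point gives $r(gA)=g\,r(A)$.

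\emph{Local codes.} Fix $u\in\M$. By freeness and compactness, $g\mapsto g\cdot u$ is a homeomorphism from $G$ onto a closed subset of $\M$. Extend its inverse to a continuous map $f:\M\to\R^{k\times k}$, and put
\[
F(v)=\int_G h^{-1}f(h\cdot v)\,dh,\qquad
\lambda_u(v)=\max\{0,\ \delta-\operatorname{dist}(F(v),G)\}.
\]
Then $F$ is continuous and $F(u)=I_k$, and the substitution $h\mapsto hg^{-1}$ gives $F(g\cdot v)=gF(v)$. So $\lambda_u$ is continuous, invariant and positive at $u$. On the open set $\{\lambda_u>0\}$, the map $\gamma=r\circ F$ is continuous, takes values in $G$, and satisfies $\gamma(g\cdot v)=g\gamma(v)$. On this set define
\[
a_u(v)=\lambda_u(v)\,\big(\gamma(v),\ \gamma(v)^{-1}\cdot v\big)\in Z,
\]
and put $a_u=0$ elsewhere. The pair in parentheses lies in the bounded set $G\times\M$, so $a_u$ is continuous on $\M$. Its second entry is invariant, so $a_u(g\cdot v)=\pi(g)a_u(v)$.

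\emph{Concatenation.} Choose $u_1,\dots,u_N$ such that the sets $\{\lambda_{u_i}>0\}$ cover $\M$, and let $\tilde\alpha=(a_{u_1},\dots,a_{u_N})$. This map is continuous and equivariant. Since $|\det g|=1$ on the compact group $G$, the matrix part of $a_{u_i}(v)$ has absolute determinant $\lambda_{u_i}(v)^k$. Thus $\tilde\alpha(v)$ determines every $\lambda_{u_i}(v)$. One of these is positive, and for that index $v=\beta\big(a_{u_i}(v)/\lambda_{u_i}(v)\big)$, where $\beta(g,w)=g\cdot w$. Hence $\tilde\alpha$ is injective.

\emph{Networks.} The inverse of $\tilde\alpha$ is continuous on the compact set $\tilde\alpha(\M)$, so the UAT gives a network $\psi$ that approximates it there with maximum error less than $\epsilon$. By equivariance,
\[
\max_{g\in G,\ v\in\M}\|\psi(\pi_N(g)\tilde\alpha(v))-g\cdot v\|<\epsilon .
\]
The operators $\pi_N(g)$ are uniformly bounded, and $\psi$ is uniformly continuous on bounded sets. The inequality therefore persists when $\tilde\alpha$ is replaced by any sufficiently close network $\phi$, which the UAT provides.
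\end{proof}

\subsection{The Hopf Action}\label{app:hopf}

The Borsuk--Ulam theorem states that a continuous map $S^m\to\R^d$ with $d\le m$ takes the same value at some pair of antipodal points \citep[Corollary 2B.7]{hatcher}. Its use in part (c) follows \citet[Theorem 1]{ks}.

\begin{proof}[Proof of Proposition~\ref{prop:hopf}]
(a) A continuous section $s$ would give a continuous bijection $(g,x)\mapsto g\cdot s(x)$ from the compact space $S^1\times\mathbb{CP}^2$ to $S^5$, and hence a homeomorphism. But the first space has fundamental group $\mathbb Z$, and the second is simply connected.

(b) Let $(a,b):S^5\to\R^{2\times2}\oplus\R^p$ be continuous and equivariant. The element $-I_2\in G$ sends $v$ to $-v$, so $b(-v)=b(v)$ for all $v$. By Borsuk--Ulam, $a(-v)=a(v)$ for some $v$. Hence $(a,b)$ is not injective.

(c) By Borsuk--Ulam, $\phi(v)=\phi(-v)$ for some $v\in S^5$. The points $v$ and $-v$ are at distance $2$, so one of them is at distance at least $1$ from their common reconstruction.
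\end{proof}

\end{document}
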